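# Exact Likelihood Recovery With the Fewest Noisy Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The class posteriors of a test example determine its likelihoods only up to a scale that varies between examples. For bounded data in $\mathbb R^d$, we find how many classifiers, each trained with different Gaussian input noise, are needed to remove this scale. Every problem whose classes are not all identically distributed is determined by $d+1$ randomly chosen noise covariances, and one fixed problem defeats every choice of $d$. A single set of covariances works for all such problems exactly when the differences of their inverses permit real phase retrieval. The smallest such set has between $2d-O(\log d)$ and $2d$ members, and exactly $2d$ in infinitely many dimensions. Boundedness is necessary: for two standard Gaussian classes with means $\pm1$, no finite set of rational noise variances is enough.

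## 1 Introduction

Read backwards, Bayes' Rule expresses the likelihoods of a test example $T$ through its posteriors and the class priors:

$$P(T\mid C_i)=P(T)\,\frac{P(C_i\mid T)}{P(C_i)}.\tag{1}$$

Davis [5] used a homogeneous linear system to prove that the posteriors and priors determine the likelihoods up to scale. This suffices for adapting a classifier to new priors (see also [12]). The missing scale is the data density $P(T)$, which is needed to compute the error rates of the adapted classifier, to detect outliers, or to generate data. Retraining under other priors cannot supply it, because the new posteriors are functions of the old ones.

Earlier methods either stop at likelihood ratios or obtain the scale by changing the learning task. In [11], density ratios are extracted from a family of classifiers indexed by the priors. In [8], the unused degree of freedom in the logits is trained with an additional generative loss. In [9], the data are classified against a reference class of known density. In [14], a classifier predicts the level of Gaussian noise added to its input, with pure noise as the known reference.

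We keep the original classes and assume that none of their densities is known. The only extra resource is a set of classifiers trained with Gaussian input noise, as in randomized smoothing [4] and classifier guidance [6]. We prove matching lower and upper bounds on the number of such classifiers that remove "up to scale" from Davis's result. The bounds are independent of the number of classes and require no smoothness or genericity of the data. We know of no earlier bounds of this kind.

## 2 Approach

A *model* with $n\ge2$ classes is a tuple $\mu=(\mu_1,\dots,\mu_n)$ of nonzero measures $\mu_i=P(C_i)P(T\in\cdot\mid C_i)$ on $\mathbb R^d$. It is *bounded* if these measures have compact support. It is *informative* if its class likelihoods are not all equal. An uninformative model has constant posteriors under any noise and cannot be recovered.

Let $Z\sim\mathcal N(0,\Sigma)$ be independent noise, with $\Sigma$ positive definite and $Q=\Sigma^{-1}$. An exact classifier for the noisy input outputs

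$$p_i^\Sigma(x)=P(C_i\mid T+Z=x)=\frac{F_i(Qx,Q)}{\sum_kF_k(Qx,Q)},\qquad F_i(\theta,Q)=\int e^{\theta\cdot y-y^\top Qy/2}\,\mu_i(dy).\tag{2}$$

Given these functions for $\Sigma_1,\dots,\Sigma_m$, with $Q_j=\Sigma_j^{-1}$, the model solves the homogeneous linear system

$$F_i(Q_jx,Q_j)-p_i^{\Sigma_j}(x)\sum_kF_k(Q_jx,Q_j)=0\qquad\text{for all }i,j,x.\tag{3}$$

This is the system of [5], except that the noise now couples different test examples. We say that the covariances *determine* a bounded model if no other bounded model has the same $m$ posterior functions. *How many covariances does this take?*

**Theorem 1 (one model).** Let $d\ge1$ and $n\ge2$.

(a) For any positive priors, there is a bounded informative model that no choice of $d$ covariances determines.

(b) Every bounded informative model is determined by Lebesgue-almost every choice of $d+1$ covariances.

**Theorem 2 (all models).** Let $d\ge1$ and $n\ge2$. The covariances $\Sigma_1,\dots,\Sigma_m$ determine every bounded informative model if and only if there are no nonzero $v,w\in\mathbb R^d$ with

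$$v^\top Q_1w=v^\top Q_2w=\dots=v^\top Q_mw.\tag{4}$$

The lower bounds hold even when the priors are known. The upper bounds do not use the priors.

### 2.1 Proof of the lower bounds

Let $\beta_i$ be the probability measure on $\mathbb R$ with mass $1/(1+e^i)$ at $i$ and mass $e^i/(1+e^i)$ at $-i$. Then $\int e^t\beta_i(dt)=1$. Fix the priors. For $v\ne0$, let $\mu^v$ be the model in which class $i$ has $T=tv$ with $t\sim\beta_i$. It is bounded and informative.

Suppose that $w\neq0$ satisfies (4). Rescale $w$ so that the common value $\kappa$ in (4) is $0$ or $1$. In both cases $e^{\kappa t}\beta_i(dt)$ is a probability measure. Let $\mu'$ have the same priors, and let its class $i$ have $T=tv+w$ with $t\sim e^{\kappa t}\beta_i(dt)$. Since

$$\tfrac12(tv+w)^\top Q_j(tv+w)=\tfrac12t^2v^\top Q_jv+\kappa t+\tfrac12w^\top Q_jw,$$

the factor $e^{\kappa t}$ cancels in (2), leaving

$$F_i'(\theta,Q_j)=e^{\theta\cdot w-w^\top Q_jw/2}\,F_i(\theta,Q_j).$$

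The multiplier does not depend on $i$, so the two models have the same posteriors. They are different models, because a finite support is not invariant under translation by $w$. This proves the "only if" part of Theorem 2.

For Theorem 1(a), fix any $v\ne0$ and use $\mu^v$. Given any $d$ covariances, the $d-1$ vectors $(Q_j-Q_1)v$, $j\ge2$, are all orthogonal to some $w\ne0$. This $w$ satisfies (4). ∎

Theorem 1(a) covers every choice of covariances, so choosing them adaptively does not help. Nor does adding the noise-free classifier help in Theorem 2. Replacing $(v,w)$ by $(v/L,Lw)$ for large $L$ makes the two supports disjoint, and then one function is a noise-free posterior for both models.

### 2.2 Proof that transforms are locally exponential

The upper bounds rest on showing that any two bounded models with equal posteriors resemble the pair above, when viewed at typical distant inputs. This section supplies the analytic tool.

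A *transform* is a function $P(\zeta)=\int e^{\zeta\cdot y}\nu(dy)$ on $\mathbb C^d$, where $\nu$ is a nonzero finite signed measure supported in a ball $|y|\le\rho$. A point $\theta\in\mathbb R^d$ is *$\varepsilon$-regular* for $P$ if $P(\theta)\ne0$ and, for some real $\alpha$ with $|\alpha|\le\rho$,

$$|P(\theta+z)|\le2|P(\theta)|\exp\big(\alpha\cdot\operatorname{Re}z+\varepsilon|z|+\varepsilon|z|^2\big)\qquad\text{for all }z\in\mathbb C^d.\tag{5}$$

A set in $\mathbb R^d$ has *density zero* if its volume within distance $R$ of the origin is $o(R^d)$.

**Lemma 1.** For every transform and every $\varepsilon>0$, the points that are not $\varepsilon$-regular have density zero.

We use three classical facts.

**(F1)** If $\sigma$ is a nonzero finite signed measure on $\mathbb R$ with compact support, then $r^{-1}\log|\int e^{rt}\sigma(dt)|\to\max\operatorname{supp}\sigma$ as $r\to\infty$ outside a set of density zero. This combines the Ahlfors–Heins and Paley–Wiener theorems [2, Chs. 6–7].

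**(F2)** Let $S(\zeta)=\int\sigma(dt)/(\zeta-t)$ for a finite measure $\sigma$ on $\mathbb R$. Let $S^*(x)$ be the supremum of $|S(\zeta)|$ over $\zeta\ne x$ with $\operatorname{Im}\zeta\ge|\operatorname{Re}\zeta-x|$. Then $\{S^*>\lambda\}$ has length at most an absolute constant times $\|\sigma\|/\lambda$ [7, Chs. I and III].

**(F3)** If a real homogeneous polynomial $q$ of degree $k$ satisfies $|q|\le1$ on at least half of the unit ball of $\mathbb R^d$, then $|q(z)|\le(32d|z|)^k$ on $\mathbb C^d$. The Remez inequality of [3] gives $(8d)^k$ on the real ball, and polarization costs at most $(\sqrt2e)^k$.

We begin with an estimate in one variable.

**Lemma 2.** Let $g$ be entire, with $|g|\le1$ on $|\zeta|\le16r$ and $|g(0)|\ge e^{-N}$. Let $\lambda>0$. Outside a set of length $c_0N/\lambda$, where $c_0$ is absolute, every $x\in[-2r,2r]$ satisfies

$$|g(x+z)|\le|g(x)|e^{\lambda|z|}\qquad\text{for all complex }|z|\le r.$$

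*Proof.* By Jensen's formula, $g$ has $k\le N/\log2$ zeros $z_1,\dots,z_k$ in $|\zeta|<8r$. Write

$$g(\zeta)=g_0(\zeta)\prod_l\frac{\zeta-z_l}{8r}.$$

The product has modulus at least $1$ on $|\zeta|=16r$ and at most $1$ at the origin. Hence $-\log|g_0|$ is nonnegative and harmonic on $|\zeta|<8r$, with value at most $N$ at $0$. By Harnack's inequality, its gradient is at most $c_1N/r$ on $|\zeta|\le3r$, for an absolute $c_1$. If $\lambda<2c_1N/r$, the lemma is trivial once $c_0\ge8c_1$. Otherwise $|g_0(x+z)|\le|g_0(x)|e^{\lambda|z|/2}$.

For the product, put

$$z_l^*=\operatorname{Re}z_l-\mathrm i|\operatorname{Im}z_l|,\qquad z^*=\operatorname{Re}z+\mathrm i|z|,\qquad S(\zeta)=\sum_l\frac1{\zeta-z_l^*}.$$

On the upper half-plane, $S$ has the form in (F2) with $\|\sigma\|=k$. Each real $z_l^*$ contributes a point mass, and each other $z_l^*$ contributes its Poisson kernel. If $g(x)\ne0$, integrating $S$ from $x$ to $x+z^*$ gives

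$$\prod_l\frac{|x+z-z_l|}{|x-z_l|}\le\prod_l\frac{|x+z^*-z_l^*|}{|x-z_l^*|}\le e^{\sqrt2|z|S^*(x)}.$$

It remains to discard $\{S^*>\lambda/(2\sqrt2)\}$, whose length is bounded by (F2). ∎

*Proof of Lemma 1.* Let $H(\omega)=\max_{y\in\operatorname{supp}\nu}\omega\cdot y$. This function is convex, positively homogeneous and $\rho$-Lipschitz, and $|P(\zeta)|\le\|\nu\|e^{H(\operatorname{Re}\zeta)}$.

*Step 1: typical growth.* We show that for every $\eta>0$,

$$|P(\theta)|\ge e^{H(\theta)-\eta|\theta|}\quad\text{outside a set of density zero.}\tag{6}$$

This is a variant of the Plancherel–Pólya description of the growth of $P$. For each unit vector $\omega$ and integer $k\ge1$, the function

$$\theta\mapsto\int\big(\omega\cdot y-H(\omega)+1/k\big)_+\,e^{\theta\cdot y}\,\nu(dy)$$

is the transform of a nonzero measure, so it is nonzero for almost every real $\theta$. By Fubini's theorem, there is a $\theta_0$ at which it is nonzero for all $k$ and almost all $\omega$.

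For these $\omega$, the image of $e^{\theta_0\cdot y}\nu(dy)$ under $y\mapsto\omega\cdot y$ has $H(\omega)$ as the maximum of its support. By (F1), $r^{-1}\log|P(\theta_0+r\omega)|\to H(\omega)$ outside a set of $r$ of density zero. Polar coordinates about $\theta_0$ and dominated convergence give (6).

*Step 2: a local estimate.* Let $G$ be entire and real on $\mathbb R^d$. Let $V$ be a real ball of radius $r$, and suppose $|G|\le1$ on the concentric complex ball of radius $17r$. Put $U=\{\theta\in V:|G(\theta)|\ge e^{-N}\}$. We show that for a constant $K=K(d)$, every $\theta\in U$ outside a set of volume $KNr^{d-1}/\lambda$ satisfies

$$|G(\theta+z)|\le2|G(\theta)|e^{K\lambda|z|}\qquad\text{for }z\in\mathbb C^d,\ |z|\le r/K.\tag{7}$$

Call a real unit vector $u$ *good at $\theta$* if $|G(\theta+\zeta u)|\le|G(\theta)|e^{\lambda|\zeta|}$ for all complex $|\zeta|\le r$. On each line parallel to $u$ that meets $U$, apply Lemma 2 with its origin at a point of $U$. The points of $U$ at which $u$ is not good then have volume $O_d(Nr^{d-1}/\lambda)$. Average over $u$ and apply Markov's inequality. Outside a set with volume of the same order, at least half of all directions are good at $\theta\in U$.

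For such a $\theta$, expand $G(\theta+z)=\sum_kq_k(z)$ into homogeneous polynomials. Cauchy's estimate gives $|q_k(u)|\le|G(\theta)|s^{-k}e^{\lambda s}$ for good $u$ and $0<s\le r$. By (F3),

$$|q_k(z)|\le|G(\theta)|e^{\lambda s}(32d|z|/s)^k.$$

Taking $s=64d|z|$ and summing over $k$ proves (7).

*Step 3: density.* Let $\Omega$ be the set of points that are not $\varepsilon$-regular, and suppose it does not have density zero. Along some sequence $R\to\infty$, the indicators of $\Omega/R$ converge weak-* in $L^\infty$ to a nonzero function $f\ge0$. Choose a Lebesgue point $\omega$ of $f$ at which $f(\omega)>0$ and $H$ is differentiable. Put $\alpha=\nabla H(\omega)$. Then $|\alpha|\le\rho$, $H(\omega)=\alpha\cdot\omega$, and $H(y)\ge\alpha\cdot y$ for all $y$.

Fix $\eta>0$. For every sufficiently small $\delta$, we have $H(y)\le\alpha\cdot y+\eta\delta$ on $|y-\omega|\le17\delta$. Put $r=\delta R$, let $V$ be the real ball of radius $r$ about $R\omega$, and set

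$$G(\zeta)=P(\zeta)e^{-\alpha\cdot\zeta-\eta r}/\|\nu\|.$$

Then $|G|\le1$ on the complex ball of radius $17r$ about $R\omega$. By (6), $|G|\ge e^{-2\eta r}$ on $V$ outside a set of volume $o(R^d)$.

Apply Step 2 with $N=2\eta r$ and $\lambda=\varepsilon/K$. Outside a set of volume $2K^2\eta r^d/\varepsilon+o(R^d)$, every $\theta\in V$ lies in $U$ and satisfies (5) for $|z|\le r/K$. For these $\theta$ and all $z$, we also have $|P(\theta+z)/P(\theta)|\le e^{O(R)+\rho|z|}$. When $R$ is large, $O(R)+2\rho|z|\le\varepsilon|z|^2$ for all $|z|>\delta R/K$. So these points are $\varepsilon$-regular.

The average of $f$ over the ball of radius $\delta$ about $\omega$ is therefore $O_d(\eta/\varepsilon)$. Letting $\delta\to0$ and then $\eta\to0$ gives $f(\omega)=0$, a contradiction. ∎

We will use the following consequence of (5). If $\theta_k$ is $(1/k)$-regular for $P$, then along a subsequence

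$$P(\theta_k+z)/P(\theta_k)\to e^{\alpha\cdot z}\quad\text{locally uniformly, for some }\alpha\in\mathbb R^d.\tag{8}$$

Indeed, pass to a subsequence on which the vectors in (5) converge to $\alpha$, and apply Montel's theorem. Any limit, multiplied by $e^{-\alpha\cdot z}$, is entire, bounded by $2$, and equal to $1$ at the origin. Liouville's theorem gives (8).

### 2.3 Proof of the upper bounds

**Proposition 1.** For each bounded informative model $\mu$ and each $\tau>0$, there is a unit vector $v=v(\mu,\tau)$ with the following property. If $Q_1,\dots,Q_m\prec\tau I$ and the corresponding covariances do not determine $\mu$, then (4) holds for some unit vector $w$.

*Proof.* Write $\bar\mu=\sum_i\mu_i$, and number the classes so that $\mu_1$ is not a multiple of $\bar\mu$. Let $A$ and $B$ be the transforms of $e^{-\tau|y|^2/2}\bar\mu$ and $e^{-\tau|y|^2/2}\mu_1$. On $\mathbb R^d$ we have $A>0$, and $h=B/A$ is analytic and nonconstant. Thus $\nabla h\ne0$ almost everywhere.

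There is a unit vector $v$ such that none of the sets

$$V_k=\Big\{\theta:\ \big|\nabla h(\theta)/|\nabla h(\theta)|-v\big|<1/k\Big\}$$

has density zero. Otherwise, compactness of the sphere would cover almost all of $\mathbb R^d$ by finitely many sets of density zero. This $v$ depends only on $\mu$ and $\tau$.

*A covariance identity.* Let $\mu'\ne\mu$ be a bounded model with the same posteriors. Define $A'$ and $B'$ in the same way, and put

$$\varphi=A'/A,\qquad\chi=B'/A-h\varphi=(AB'-BA')/A^2.$$

If $\varphi$ were constant, we would have $\bar\mu'=\bar\mu$, as both have mass one. Equation (2) would then give $\mu'=\mu$. So $\varphi$ is nonconstant.

Let $M_j=\tau I-Q_j$ and $Y\sim\mathcal N(\theta,M_j)$. Then $\mathbb EB(Y)=F_1(\theta,Q_j)$ and $\mathbb EA(Y)=\sum_iF_i(\theta,Q_j)$, and likewise for $\mu'$. Equality of the posteriors gives

$$\mathbb EA(Y)\,\mathbb EB'(Y)=\mathbb EB(Y)\,\mathbb EA'(Y).$$

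Let $\langle\cdot\rangle_{\theta,j}$ denote expectation under the law of $Y$ reweighted by $A$. Dividing by $(\mathbb EA(Y))^2$ yields

$$\langle\chi\rangle_{\theta,j}+\operatorname{Cov}_{\theta,j}(h,\varphi)=0\qquad\text{for all }\theta,j.\tag{9}$$

*Choice of distant points.* Consider the finite list

$$\chi,\qquad(\partial_l+\partial_{l'})h,\qquad(\partial_l+\partial_{l'})\varphi\qquad(1\le l\le l'\le d),$$

omitting any function that vanishes identically. For each listed $f$, the product $A^2f$ is a transform. By Lemma 1, we can choose $\theta_k\in V_k$ that is $(1/k)$-regular for $A$ and for every $A^2f$. By (8), along a subsequence,

$$\frac{A(\theta_k+z)}{A(\theta_k)}\to e^{c\cdot z},\qquad\frac{f(\theta_k+z)}{f(\theta_k)}\to e^{a_f\cdot z}\tag{10}$$

locally uniformly on $\mathbb R^d$, with $c$ and $a_f$ real. We may also assume that $\nabla\varphi(\theta_k)/|\nabla\varphi(\theta_k)|$ tends to a unit vector $w$.

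Since $A$ comes from a positive measure with compact support, $\log A$ is Lipschitz on $\mathbb R^d$. Together with (5), this bounds every ratio in (10) in absolute value by

$$2\exp\big(L|z|+|z|^2/k\big),\qquad z\in\mathbb R^d,\tag{11}$$

for a constant $L$ independent of $k$.

*The limits of $h$ and $\varphi$.* Define

$$h_k(z)=\frac{h(\theta_k+z)-h(\theta_k)}{|\nabla h(\theta_k)|},$$

and define $\varphi_k$ similarly. By (10), $\partial_lh_k(z)\to v_le^{a_l\cdot z}$ for some real vectors $a_l$. Also by (10), each sum $v_le^{a_l\cdot z}+v_{l'}e^{a_{l'}\cdot z}$ is a multiple, possibly zero, of a single exponential. Distinct exponentials are linearly independent, so all $a_l$ with $v_l\ne0$ equal one vector $a$.

Thus $\nabla h_k\to ve^{a\cdot z}$. The limit is a gradient, so $va^\top$ is symmetric and $a=\sigma v$ for a real $\sigma$. Write

$$\ell_\sigma(t)=(e^{\sigma t}-1)/\sigma,\qquad\ell_0(t)=t.$$

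We have shown that $h_k(z)\to\ell_\sigma(v\cdot z)$. The same argument gives $\varphi_k(z)\to\ell_{\sigma'}(w\cdot z)$ for a real $\sigma'$.

*The limit of the identity.* Put

$$\kappa_k=\frac{\chi(\theta_k)}{|\nabla h(\theta_k)|\,|\nabla\varphi(\theta_k)|}.$$

Let $\gamma=a_\chi$, or $\gamma=0$ if $\chi\equiv0$. Evaluate (9) at $\theta=\theta_k+y$ for a fixed $y$, and divide by $|\nabla h(\theta_k)||\nabla\varphi(\theta_k)|$. By (10), the density of $Y-\theta_k$ under the reweighted law converges to that of $\mathcal N(y+M_jc,M_j)$.

The bound (11) applies to $\nabla h_k$ and $\nabla\varphi_k$, and hence, with an extra factor $|z|$, to $h_k$ and $\varphi_k$. For large $k$, the Gaussian density absorbs products of these bounds. Dominated convergence therefore applies to every integral. The coefficient of $\kappa_k$ has a positive limit, so $\kappa_k$ converges to a finite $\kappa$, which does not depend on $j$ or $y$.

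As $y$ is arbitrary, for every $j$, every $b\in\mathbb R^d$, and $X\sim\mathcal N(b,M_j)$,

$$\kappa\,\mathbb Ee^{\gamma\cdot X}+\operatorname{Cov}\big(\ell_\sigma(v\cdot X),\ell_{\sigma'}(w\cdot X)\big)=0.$$

The Gaussian moment generating function evaluates the covariance, with the case $\sigma\sigma'=0$ following by continuity. The result is

$$\kappa\,\mathbb Ee^{\gamma\cdot X}+\ell_{-\sigma\sigma'}\big(v^\top M_jw\big)\,\mathbb Ee^{(\sigma v+\sigma'w)\cdot X}=0.\tag{12}$$

If $\kappa\ne0$, the dependence on $b$ forces $\gamma=\sigma v+\sigma'w$. So whether or not $\kappa$ vanishes,

$$\ell_{-\sigma\sigma'}\big(v^\top M_jw\big)=-\kappa\qquad\text{for all }j.$$

The function $\ell_{-\sigma\sigma'}$ is strictly increasing. Hence $v^\top M_jw=\tau\,v\cdot w-v^\top Q_jw$ is independent of $j$, which is (4). ∎

Taking $\tau$ larger than all eigenvalues of the $Q_j$ proves the "if" part of Theorem 2.

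For Theorem 1(b), let $v=v(\mu,\tau)$ and consider

$$\det\big[(Q_2-Q_1)v,\ \dots,\ (Q_{d+1}-Q_1)v\big].$$

This is a nonzero polynomial in the $Q_j$, because $Sv$ ranges over $\mathbb R^d$ as $S$ ranges over symmetric matrices. For almost every choice of covariances, it is therefore nonzero for all positive integers $\tau$ at once. Then (4) forces $w=0$, and Proposition 1 with a large integer $\tau$ shows that $\mu$ is determined. ∎

### 2.4 Relationship to Phase Retrieval

Real symmetric matrices $S_1,\dots,S_N$ permit *phase retrieval* if the numbers $x^\top S_jx$ determine every $x\in\mathbb R^d$ up to sign. By polarization, this means that no nonzero $v,w$ satisfy $v^\top S_jw=0$ for all $j$ [13, Thm. 2.1]. Let $\mathfrak m(d)$ be the least possible $N$.

Hopf [10] related such families to embeddings of real projective space. Using this connection, Wang and Xu [13, Sec. 5] proved that $2d-O(\log d)\le\mathfrak m(d)\le2d-1$. They also proved that $\mathfrak m(d)=2d-\delta$ when $d=2^k+\delta$, with $k\ge1$ and $\delta\in\{1,2\}$.

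**Corollary 1.** The least number of covariances that determine every bounded informative model is exactly $\mathfrak m(d)+1$. It lies between $2d-O(\log d)$ and $2d$. For $k\ge1$, it equals $2d$ when $d=2^k+1$, and $2d-1$ when $d=2^k+2$.

*Proof.* By Theorem 2, the covariances work exactly when the $m-1$ matrices $Q_j-Q_1$ permit phase retrieval. Conversely, any family $S_j$ that permits phase retrieval gives valid matrices $Q_1=I$ and $Q_{j+1}=I+tS_j$ for small $t>0$. ∎

For $d=1$, any two distinct noise variances suffice. For $d=3$, four random covariances suffice for any given model, but six are needed for all models at once. For $d\ge2$, no number of isotropic or diagonal covariances works for all models, since two coordinate vectors satisfy (4).

### 2.5 Likelihood Recovery Procedure

Following the real phase retrieval design of [1], choose vectors $u_1,\dots,u_{2d-1}$ of which any $d$ are linearly independent. Train classifiers with the $2d$ covariances $I$ and $I+u_ju_j^\top$. Condition (4) becomes $(u_j\cdot v)(u_j\cdot w)=0$ for all $j$. Then $v$ or $w$ is orthogonal to $d$ of the vectors and must vanish. This design therefore determines every bounded informative model.

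Suppose that an informative model $\mu$ lies in a known closed ball, and that we have estimates $\hat p_i^{\,j}$ of its posteriors. Let $g_j$ be the density of $\mathcal N(0,\Sigma_j)$, and let $X\sim\mathcal N(0,I)$. Over nonnegative measures $\mu_1',\dots,\mu_n'$ on the ball with total mass one, minimize the following convex residual of (3):

$$\sum_{i,j}\mathbb E\Big|(\mu_i'*g_j)(X)-\hat p_i^{\,j}(X)\sum_k(\mu_k'*g_j)(X)\Big|.$$

If $\mathbb E|\hat p_i^{\,j}(X)-p_i^{\Sigma_j}(X)|\to0$ for all $i,j$, the minimizers converge weakly to $\mu$. Indeed, the feasible set is weakly compact and the residuals are weakly continuous. They converge uniformly to the residual for the exact posteriors, whose only zero is $\mu$.

## 3 Example

The example in [5] has two Gaussian classes with unit variance and means $\pm1$. We use its $d$-dimensional version to show that neither theorem extends to unbounded data.

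**Proposition 2.** Let two classes have equal priors and likelihoods $\mathcal N(\pm a,I)$, with $a\ne0$. Put $c_j=2\Sigma_j(I+\Sigma_j)^{-1}a$. The posteriors identify this model among all models with equal priors if and only if the vectors $c_j-c_1$ generate a dense subgroup of $\mathbb R^d$.

*Proof.* Let $f_\pm$ be the two densities, and put $f_{\pm,j}(y)=f_\pm(y)e^{-y^\top Q_jy/2}$. Completing the square gives $f_{+,j}(y)=f_{-,j}(y-c_j)$. Hence $F_+(\theta,Q_j)=e^{c_j\cdot\theta}F_-(\theta,Q_j)$.

Any model can be written as $\mu'_\pm=\frac12f_\pm\psi_\pm$ for locally finite measures $\psi_\pm$. By uniqueness of the Laplace transform, it has the same posteriors exactly when $\psi_+$ is the translate of $\psi_-$ by $c_j$ for every $j$. In particular, $\psi_-$ must be invariant under the group in the statement.

If this group is dense, $\psi_-$ is a multiple of Lebesgue measure. Then $\psi_+=\psi_-$, and normalization gives the original model.

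Otherwise there is a $\xi\ne0$ with $\xi\cdot(c_j-c_1)\in2\pi\mathbb Z$ for all $j$. Take

$$\psi_-(dy)=\big(1+q(\xi\cdot y)\big)\,dy,\qquad\psi_+(dy)=\big(1+q(\xi\cdot(y-c_1))\big)\,dy,$$

where $q$ is a linear combination of $\cos t$, $\cos2t$ and $\cos3t$. Keeping both priors equal to $\frac12$ imposes two homogeneous linear conditions on $q$, so a nonzero solution exists. Scaling it to have $|q|<1$ gives a different model with the same posteriors. ∎

A group generated by $d$ vectors is never dense in $\mathbb R^d$, so no $d+1$ classifiers identify this model. Finitely many rational vectors do not generate a dense group either. If $a$ is rational, then *no finite set of rational covariances is enough*.

For a concrete case, take $d=1$ and $a=1$, as in [5]. Noise variances $\frac13,1,3$ give $c_j=\frac12,1,\frac32$. Restrict both Gaussian densities to $\frac12\mathbb Z$ and normalize. This discrete model has the same posteriors as the Gaussian model at all three noise levels, and also without noise. Yet the two data distributions are mutually singular.

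After adaptation to the priors $(.8,.2)$ used in [5], both models give the decision threshold $\frac12\ln4\approx.69$. The error rate on the more frequent class is $4.5\%$ in the Gaussian model and $3.8\%$ in the discrete one. The four classifiers cannot tell us which rate is correct.

## 4 Summary

We determined how many Gaussian-noise classifiers turn likelihood recovery up to scale into exact recovery. For bounded informative data, the worst-case number is $d+1$ when the covariances may be drawn at random. It is $\mathfrak m(d)+1=2d-O(\log d)$ when one choice must serve every model. Two Gaussian classes show that boundedness cannot be dropped from either result.

These results give identifiability and consistency, but no rate of convergence. We leave open whether fewer classifiers identify all bounded informative models that have densities, and whether some finite set of irrational covariances identifies all informative models without a boundedness assumption.
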